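# Long-term Causal Inference with Mini-batch Weights: Sharp Limits on Residual Confounding and the Suboptimality of Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A long-term dose-response curve can be learned from confounded observational data after reweighting, provided that the short-term outcomes then follow their experimental law given covariates and treatment. Recent estimators recompute such weights by optimal transport inside every mini-batch. Any systematic error of the weights is then repeated in every batch, however large the data set is. We determine how much confounding must survive.

Let covariates and treatment have total dimension $d_v$, let the short-term outcomes have dimension $d_s$, and put $d=d_v+d_s$. Let the outcome regression be $\alpha$-smooth and the densities $\beta$-smooth. For weights computed from $b$ units and lying within relative entropy $L$ of uniform, the minimax residual confounding is of order
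$$b^{-(\alpha+\beta)/d}+(L/b)^{\beta/d_v}L^{-\alpha/d_s}.$$
Our bounds match up to constants, except on one critical line where they match up to logarithms. We also prove that optimal transport weights miss this rate by a power of $b$ for every smoothness, cost function and regularization strength, and that they never improve on $b^{-2/d}$.

## 1 Introduction

Long-term effects are often estimated by combining a short experiment with long observational records. Consider a health system that wants to know how the dose of a drug affects each patient's kidney function after five years. A trial reveals how early biomarkers respond to the dose. Hospital records contain the five-year outcome, but their doses were chosen using information that was never written down.

Yang et al. [1] show that, under latent unconfoundedness [2], reweighting the records identifies the long-term Heterogeneous Dose-Response Curve (HDRC). The weights must align the conditional law of the short-term outcomes with its experimental counterpart. Their estimator, LEARN, computes the weights within each mini-batch by Optimal Transport (OT), with an entropy penalty that keeps many units in use. Their analysis bounds one empirical transport cost by another, and their batch-size study measures the error in that cost. Neither quantifies the effect of batching on the curve.

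We therefore ask: **how much unobserved confounding can be removed inside a mini-batch, and does optimal transport remove that much?**

The question presents two challenges. First, training averages over many batches, so only the bias of the weights matters. The usual minimax lower bounds do not apply, because they do not separate bias from variance. Second, only a conditional law has to be aligned. A rule may distort the law of covariates and treatment freely, for instance by keeping only units that happen to have many close neighbours. The answer must account for this freedom and for its cost in entropy.

Our contributions are as follows. *First*, we prove a lower bound on the residual confounding of all nonnegative normalized batch weights that do not use the long-term outcome. It holds with unlimited observational and experimental data. *Second*, we construct weights that attain it, which gives the exchange rate between entropy and confounding. *Finally*, we show that OT weights are polynomially suboptimal. The proof uses only one of their properties: removing a unit from the batch never lowers the weight of another.

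## 2 Related Work

**Long-term Causal Inference.** Athey, Chetty and Imbens [2] introduced latent unconfoundedness. Efficient estimation is studied in [3], and orthogonal learning of heterogeneous long-term effects in [4]. The weighting scheme we analyze is that of [1], which takes its entropy penalty from [5].

**Mini-batch Transport and Reweighting.** Averaged mini-batch plans were studied in [6], and convergence rates appear in [7, 8]. Both marginals are prescribed there, whereas our error lies in a free marginal. Per-batch importance weights are used in [9]. The bias of resampling with a known density ratio is studied in [10, 11].

**Bias of Matching and Weighting.** Unregularized OT weights are nearest-neighbour weights [12], and entropic OT weights have a smoothing bias [13]. The closest results to our Theorem 3 are the bias expansions of order $n^{-2/d}$ for averages estimated by Euclidean nearest-neighbour matching [14, 15]. Theorem 3 concerns the conditional curve, covers all costs and penalties at once, and gives a stronger obstruction when $\beta<2$. Signed weights can exploit higher smoothness [16]. Theorem 2 does so with nonnegative weights.

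**Techniques.** The product exponent $(\alpha+\beta)/d$ and expansion around a pilot estimate come from higher-order influence functions and cross-fitting [17–19]. Discarding poorly matched units appears in [20]. Estimation with a constrained range is the subject of [21, 22]. Theorem 3 borrows ideas from the saturation of positive operators [23] and from gross substitutes [24]. To our knowledge, neither the minimax bias of batch weights nor its dependence on entropy was previously known.

## 3 Preliminary

### 3.1 Optimal Transport Weighting

Write $V=(X,A)\in[0,1]^{d_v}$ for covariates and treatment, $S\in[0,1]^{d_s}$ for the short-term outcomes, and $Z=(V,S)$. Take an observational batch $Z_1,\dots,Z_b$, experimental units $\tilde z_1,\dots,\tilde z_{n_e}$, and costs $C_{ij}=\mathrm{cost}(Z_i,\tilde z_j)$. The OT weights of [1] are the row sums $w_i=\sum_j\gamma_{ij}$ of a solution of
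$$\min_{\gamma\ge0}\ \langle\gamma,C\rangle+\lambda\sum_{i=1}^b w_i(\log w_i-1)\quad\text{s.t.}\quad\sum_i\gamma_{ij}=1/n_e\ \text{ for all } j.\tag{1}$$
For $\lambda>0$ the weights are unique. For $\lambda=0$ we split ties equally. The cost may be any finite measurable function, including a learned one, provided that it is fixed independently of the current batch.

### 3.2 Long-term HDRC

Let $S(a),Y(a)$ be the potential short- and long-term outcomes, with $Y$ square integrable. Let $U$ be the unobserved confounders, and let $G\in\{o,e\}$ mark observational and experimental units. The HDRC at $v=(x,a)$ is $\mu(v)=\mathbb E[Y(a)\mid X=x]$.

**Assumption 1 (Identification [1, 2]).** Consistency and positivity hold, and

- $A\perp\{Y(a),S(a)\}\mid X,U,G=o$;
- $A\perp\{Y(a),S(a)\}\mid X,G=e$;
- $G\perp\{Y(a),S(a)\}\mid X$;
- $A\perp Y(a)\mid X,S(a),G=o$.

Let $p$ be the observational density of $Z$, let $q(s\mid v)$ be the experimental conditional density of $S$, and let $m(z)=\mathbb E[Y\mid Z=z,G=o]$. Assumption 1 gives [1, 2]
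$$\mu(v)=\int m(v,s)\,q(s\mid v)\,ds.\tag{2}$$

Let $\|\cdot\|_{C^t}$ be the usual Hölder norm with $\lceil t\rceil-1$ derivatives. Fix $\alpha,\beta>0$ and $B\ge2$.

**Assumption 2 (Smoothness).** We have $p,q\ge1/B$ and $\|p\|_{C^\beta}\le B$. For every $v$, $\|q(\cdot\mid v)\|_{C^\beta}\le B$ and $\|m(v,\cdot)\|_{C^\alpha}\le B$.

A *model* is a law satisfying both assumptions. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $\alpha,\beta,d_v,d_s,B$. Throughout, $b$ exceeds such a constant.

### 3.3 Residual Confounding

**Definition 1.** A *batch rule* maps independent observational units $Z_1,\dots,Z_b$ and an independent random seed to weights $w_i\ge0$ with $\sum_iw_i=1$. It may use the experimental law exactly. It has *entropy budget* $L$ if $\mathbb E\sum_iw_i\log(bw_i)\le L$ in every model.

The sum in this definition is the penalty in (1) plus a constant. Uniform weight on a fraction $e^{-L}$ of the batch spends exactly $L$. Every rule has budget $\log b$.

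Define the reweighted law $P^w(\cdot)=\mathbb E\sum_iw_i\mathbf 1\{(Z_i,Y_i)\in\cdot\}$. The expected batch loss $\mathbb E\sum_iw_i(Y_i-f(V_i))^2$ is minimized by
$$\mu^w(v)=\mathbb E_{P^w}[Y\mid V=v]=\mathbb E_{P^w}[m(Z)\mid V=v].$$
This is the target of weighted training, and it does not depend on the number of batches. We measure the *residual confounding* by
$$R_1(w)=\sup_{\text{models}}\|\mu^w-\mu\|_{L^1(P^w)},\qquad R_\infty(w)=\sup_{\text{models}}\|\mu^w-\mu\|_{L^\infty(P^w)}.$$
We bound $R_1$ from below and $R_\infty$ from above, so the results cover all intermediate norms.

## 4 Main Results

Section 4.1 determines what batch rules can achieve, and Section 4.2 compares OT weights with this benchmark.

### 4.1 The Minimax Residual Confounding

Put $\kappa_v=\beta/d_v$, $\kappa_s=\alpha/d_s$, and
$$r(b,L)=b^{-(\alpha+\beta)/d}+b^{-\kappa_v}L^{\kappa_v-\kappa_s}.$$

**Theorem 1.** *Let $1\le L\le\log b$. Every batch rule with entropy budget $L$ satisfies $R_1(w)\gtrsim r(b,L)$.*

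The proof is given in Appendix A.2. The presence of a unit is itself evidence that its value of $S$ is over-represented near its value of $V$. Nonnegative weights can offset this evidence only if the unit has many neighbours in $V$, and favouring such units costs entropy.

**Theorem 2.** *There is a constant $L_0$ such that, for $L_0\le L\le\log b$, the rule of Section 5 always satisfies $\max_iw_i\le e^L/b$, and hence has budget $L$. It gives $V$ a positive density under $P^w$, and*
$$R_\infty(w)\lesssim\begin{cases}r(b,L),&\kappa_v\ne\kappa_s,\\ r(b,L)\,(\log b)^{1+6\kappa_v},&\kappa_v=\kappa_s.\end{cases}$$

The proof is given in Appendices A.3 and A.4. The optimal exponent is therefore
$$\kappa=\min\{\beta/d_v,\ (\alpha+\beta)/d\}.$$
Since $(\alpha+\beta)/d$ lies between $\kappa_v$ and $\kappa_s$, there are two regimes.

- If $\kappa_s<\kappa_v$, the rate is $b^{-(\alpha+\beta)/d}$, and a budget beyond a constant does not improve it.
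- If $\kappa_s>\kappa_v$, the rate is $b^{-\kappa_v}L^{-(\kappa_s-\kappa_v)}$. Discarding most of each batch provably helps, but only by a power of $L$. With no entropy constraint the exact order is $b^{-\kappa_v}(\log b)^{-(\kappa_s-\kappa_v)}$.

**Remark 1.** The rule in Theorem 2 takes $q$ as input. If it is given a fixed estimate $\hat q$ obeying the same bounds, the proof applies with $\int m\hat q\,ds$ in place of $\mu$. A finite experiment thus adds the error $\int m(\hat q-q)\,ds$, which does not involve $b$.

### 4.2 Suboptimality of Optimal Transport Weights

**Definition 2.** A batch rule is *monotone* if, for each $l$, there are probability weights $(w_i^{-l})_{i\ne l}$ that depend only on $(Z_i)_{i\ne l}$ and the seed, and that satisfy $w_i\le w_i^{-l}$.

**Proposition 1.** *The weights (1) are monotone for every cost, every $\lambda\ge0$ and every experimental sample.*

The proof is given in Appendix A.5. Nearest-neighbour matching and matching with a positive kernel are also monotone.

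**Theorem 3.** *Every monotone batch rule satisfies $R_1(w)\gtrsim b^{-\kappa_{\rm OT}}$, where*
$$\frac1{\kappa_{\rm OT}}=\frac{d_v}{\min\{\beta,2\}}+\frac{d_s}{\min\{\alpha+\beta,2\}}.$$
*For all $\alpha,\beta>0$ and $d_v,d_s\ge1$, we have $\kappa_{\rm OT}<\kappa$ and $\kappa_{\rm OT}\le2/d$.*

The proof is given in Appendix A.6. The constant does not depend on the rule, so tuning the cost and $\lambda$ with $b$ cannot help. At low smoothness the exponent is exact.

**Proposition 2.** *If $\alpha,\beta\le1$, the weights (1) achieve $R_\infty(w)\lesssim(\log b/b)^{\kappa_{\rm OT}}$ with $\lambda=0$, a suitable cost, and experimental units redrawn for each batch with $V$ uniform and $S\sim q(\cdot\mid V)$.*

The proof is given in Appendix A.7. Table 1 evaluates the bounds in the dimensions of the synthetic design of [1], namely $d_v=16$ and $d_s=7$.

**Table 1.** Order of the batch size needed for residual confounding $\varepsilon$.

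| $\alpha=\beta$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Optimal rule, constant budget | $\varepsilon^{-16}$ | $\varepsilon^{-8}$ | $\varepsilon^{-4}$ | $\varepsilon^{-2}$ |
| Any OT weights, at least | $\varepsilon^{-19.5}$ | $\varepsilon^{-11.5}$ | $\varepsilon^{-11.5}$ | $\varepsilon^{-11.5}$ |

## 5 Construction of the Optimal Weights

Coarse features of $S$ matter most for the outcome, and few units are needed to balance them. The rule balances them within very small neighbourhoods in $V$, and it balances finer features within larger ones. After splitting the batch, it applies three modules: selection, balancing and normalization. The constants $c_0,C_2,C_3$ are fixed in Appendix A.4.

**Splitting the Batch.** Let $\iota=\min\{\beta,1\}/(8d)$ and $\delta=b^{-\iota}$. Fix an integer $M$, independent of $b$, with $\delta^{M/2}\le b^{-\kappa_v-2}$. Set aside a *pilot* and a *reserve* of $\lfloor b/3\rfloor$ units each, and call the rest the *pool*. From the pilot, form a histogram with $\lceil b^{1/(2d)}\rceil$ bins per axis. Let $\hat p$ be its nearest element, in the sup norm, in a fixed finite $\delta$-net of the densities allowed by Assumption 2.

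Let $J=\lfloor(\log_2b)/d\rfloor$. If $\kappa_v\ge\kappa_s$, put $j_0=0$. Otherwise let $j_0$ be the largest integer with $2^{j_0d_s}\le\max\{1,c_0L\}$. For $0\le j\le J$, put
$$\omega_j=(1+\min\{|j-j_0|,J-j\})^2,\qquad\eta_j=\frac1{8MB\omega_j},\qquad k_j=\lceil C_22^{jd_s}\omega_j^2\rceil.$$
Note that $\sum_j1/\omega_j\le4$.

Let $n=b/(6(M+1)(1+4M))$. By drawing independent Poisson counts, divide the pool into $M+1$ independent copies of the following independent Poisson processes:

- a *candidate* process of intensity $np$;
- a *helper* process of intensity $np/\omega_j$ for each stage $1\le i\le M$ and level $0\le j\le J$.

The expected total count is at most $b/6$. We say *overflow* occurs if the pool is too small. Each helper receives an independent uniform label.

**Selection Module.** This module and the next act on each copy separately. Let $h_j$ be the smallest power of $1/2$ with
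$$\frac{n\,h_j^{d_v}}{B\omega_j}\ge2k_j\,2^{-(\alpha/\kappa_v)(j_0-j)_+}.\tag{3}$$
Let $I_j(v)$ be the dyadic cube of side $h_j$ containing $v$. We call $v$ *retained* if every helper process $(i,j)$ has at least $k_j$ points with $V\in I_j(v)$. The $k_j$ such points with the smallest labels form *sample $(i,j)$*. Retention does not look at $S$.

**Balancing Module.** Ordinary sample means could make the weights negative, and truncating them would add bias. We use the following substitute, proved in Appendix A.3.

**Lemma 1.** *For each $M\ge1$ and $C_0\ge1$ there is $C_1$ with the following property. Let $\hat P$ be a probability measure, and let $|g|\le N$ and $\int|g|\,d\hat P\le C_0$. Let $0<\eta\le1$ and $k\ge C_1N/\eta^2$. There is an explicit statistic $\Theta$ of $k$ observations, with $|\Theta|\le\eta$ everywhere, such that*
$$\Big|\mathbb E\Theta-\int g\,d(\hat P-P)\Big|\le C_1(\delta'/\eta)^M$$
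*whenever the observations are i.i.d. from a law $P$ with $|dP/d\hat P-1|\le\delta'\le\eta/C_1$.*

Take a boundary-corrected tensor wavelet basis on $[0,1]^{d_s}$ with regularity above $\max\{\alpha,\beta\}$. Let $\Delta_0$ be the orthogonal projection on its coarsest scaling space, which contains the constants. Let $\Delta_1,\Delta_2,\dots$ be the projections on the successive detail spaces, and write $\Delta_j(s,s')$ for the kernels.

Fix a retained $v$ and write $q=q(\cdot\mid v)$. Let $K_j(v,v')$ be the kernel of the $L^2(I_j(v))$ projection on polynomials of degree less than $\beta$. Let $\hat\chi_j$ be the $\hat p$-probability of $\{V\in I_j(v)\}$, and let $\hat P_j$ be the corresponding conditional law. For a bounded function $u$ of $s$, define
$$g_{j,s,u}(v',s')=\frac{\hat\chi_j\,K_j(v,v')\,[\Delta_j(s,s')-\Delta_jq(s)]\,u(s')}{\hat p(v',s')}.\tag{4}$$

Start from $\hat u_0=q$. For $i=1,\dots,M$, put $\hat u_i(s)=\sum_{j=0}^J\Theta_{ij}(s)$. Here $\Theta_{ij}(s)$ is the statistic of Lemma 1 for $\hat P_j$, $g_{j,s,\hat u_{i-1}}$ and $\eta_j$, evaluated on sample $(i,j)$. The raw weight is
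$$W(v,s)=\mathbf 1\{v\text{ retained}\}\ \frac{\sum_{i=0}^M\hat u_i(s)}{\hat p(v,s)}.$$
Since $M\sum_j\eta_j\le1/(2B)$, the raw weight at a retained $v$ lies in $[1/(2B^2),\,2B^2]$.

**Normalization Module.** Dividing raw weights by their sum would introduce a ratio bias. Instead, each copy fills the mass left by its predecessors. For $\ell=0,\dots,M$, let $W_\ell$ be the raw weight function of copy $\ell$, and let $T_\ell$ be its sum over that copy's candidates. Put $\pi_0=\exp(-C_32^{j_0d_s})$ and $t_0=n\pi_0/(4B^2)$, and define
$$T_*=(1+\delta)\max\{T_0,t_0\},\qquad\lambda_\ell=\frac1{T_*}\prod_{1\le\ell'<\ell}\Big(1-\frac{T_{\ell'}}{T_*}\Big)_+,\qquad\Sigma=\sum_{\ell=1}^M\lambda_\ell T_\ell.$$
Let $\mathcal G$ be the event that there is no overflow, $T_0\ge t_0$, and $|T_\ell/T_0-1|\le\delta$ for all $\ell$. On $\mathcal G$, a candidate $z$ of copy $\ell\ge1$ receives weight $\lambda_\ell W_\ell(z)/\Sigma$. Off $\mathcal G$, the reserve is weighted uniformly. All other weights are zero.

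## 6 Conclusion

Reweighting within mini-batches leaves confounding that additional data cannot remove. We found its order as a function of batch size and entropy, and showed that optimal transport leaves polynomially more than is necessary.

The results concern the target of weighted regression, rather than the total error of a particular network. The optimal rule needs known smoothness and has large constants, and we have not tested it numerically. Two questions remain open: the logarithmic factor on the line $\kappa_v=\kappa_s$, and whether $\kappa_{\rm OT}$ is attained when $\max\{\alpha,\beta\}>1$.

## A Proof Details

### A.1 Test Models

Both lower bounds use models in which $Z$ is uniform in the experiment. A batch rule is the same map in all of these models.

**Lemma 2.** *Let $e$ and $f$ be functions on $[0,1]^d$ with $\int e(v,s)\,ds=\int f(v,s)\,ds=0$ for all $v$. Suppose that $|e|\le1/4$, $\|e\|_{C^\beta}\le1$ and $\sup_v\|f(v,\cdot)\|_{C^\alpha}\le N$. If the batch has density $p=1+e$, then $|\mathbb E\sum_iw_if(Z_i)|\le NR_1(w)$.*

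*Proof.* Let $G$ be a fair coin, and let $X$ and $U_1,U_2\in[0,1]^{d_s}$ be uniform, all independent. Put $\mathcal I_1=[0,\frac12)$ and $\mathcal I_2=[\frac12,1]$. Set $S(a)=U_k$ for $a\in\mathcal I_k$, and $Y(a)=f(X,a,S(a))/N$.

In the experiment, $A$ is uniform and independent of $(X,U)$. In the observational group, its conditional density at $a\in\mathcal I_k$ is
$$1+e(X,a,U_k)-2\int_{\mathcal I_{3-k}}e(X,a',U_{3-k})\,da'.$$
This is at least $1/2$ and integrates to one over $[0,1]$. Integrating out $U_{3-k}$ shows that $Z$ has density $1+e$.

Both assumptions hold, with $q=1$, $m=f/N$ and $\mu=0$. Hence $|\mathbb E\sum_iw_im(Z_i)|=|\mathbb E_{P^w}\mu^w(V)|\le R_1(w)$. ∎

### A.2 Proof of Theorem 1

Let $1/h$ and $1/g$ be integers, each at least 2, and put $K=g^{-d_s}$. Assume that
$$K\ge2^{d+5}(L+1+2bh^{d_v}).\tag{5}$$
Take a smooth nonnegative function supported in $(-1,1)$ whose integer translates sum to one. Rescaling, periodizing and taking tensor products gives partitions of unity $\{\varphi_k(v)\}$ at scale $h$ and $\{\psi_j(s)\}$ at scale $g$. They satisfy
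$$\int\varphi_k=h^{d_v},\qquad\int\psi_j=1/K,\qquad\sum_k\varphi_k^2\ge2^{-d_v},\qquad\sum_j\psi_j^2\ge2^{-d_s}.$$

For independent uniform signs $\sigma_{kj}$, define
$$H_\sigma(v,s)=\sum_{k,j}\sigma_{kj}\varphi_k(v)\big(\psi_j(s)-1/K\big),\qquad p_\sigma=1+\varepsilon H_\sigma,\qquad\varepsilon=c\min\{h,g\}^\beta.$$
We have $|H_\sigma|\le2$. For a small constant $c\le1/8$, Lemma 2 applies with $e=\varepsilon H_\sigma$, $f=H_\sigma$ and $N\lesssim g^{-\alpha}$. Write $\mathbf Z$ for the batch. Averaging over $\sigma$ gives
$$R_1(w)\gtrsim g^\alpha\,\mathbb E\sum_iw_i\,\mathbb E[H_\sigma(Z_i)\mid\mathbf Z].\tag{6}$$

**Step 1: the posterior mean.** Fix $(k,j)$ and put $x_l=\varphi_k(V_l)(\psi_j(S_l)-1/K)$. Given $\mathbf Z$ and the other signs, $\sigma_{kj}$ has mean
$$\tanh\Big(\sum_l\operatorname{artanh}(\varepsilon x_l/y_l)\Big),$$
where $y_l\in[3/4,5/4]$ is $p_\sigma(Z_l)$ with $\sigma_{kj}$ set to zero. Each summand has the sign of $x_l$, and its modulus lies between $0.8\varepsilon|x_l|$ and $2\varepsilon|x_l|$.

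Let $n_k=\sum_l\varphi_k(V_l)$. The negative parts of the $x_l$ sum to at most $n_k/K$. The function $\tanh$ is increasing and 1-Lipschitz, and $\tanh(0.8x)\ge x/2$ on $[0,1/8]$. Hence, for every $i$,
$$\frac\varepsilon2x_i-\frac{2\varepsilon n_k}K\ \le\ \mathbb E[\sigma_{kj}\mid\mathbf Z]\ \le\ 2\varepsilon\sum_l\varphi_k(V_l)\psi_j(S_l).$$
Multiply the lower bound by $\psi_j(S_i)$ and the upper bound by $-1/K$, and sum over $j$:
$$\sum_j\Big(\psi_j(S_i)-\frac1K\Big)\mathbb E[\sigma_{kj}\mid\mathbf Z]\ge\frac\varepsilon2\varphi_k(V_i)\Big(2^{-d_s}-\frac1K\Big)-\frac{4\varepsilon n_k}K.$$
Now multiply by $\varphi_k(V_i)$ and sum over $k$. With $N_i=\sum_k\varphi_k(V_i)n_k$, we get
$$\mathbb E[H_\sigma(Z_i)\mid\mathbf Z]\ge\varepsilon\big(2^{-d-2}-4N_i/K\big).\tag{7}$$

**Step 2: the entropy budget.** Under every $\sigma$, the $V_l$ are independent and uniform. We have $N_i=\sum_l\Phi(V_i,V_l)$, where $\Phi(v,v')=\sum_k\varphi_k(v)\varphi_k(v')$ lies in $[0,1]$ and has integral $h^{d_v}$ in $v'$. Therefore $\mathbb Ee^{N_i}\le\exp(1+2bh^{d_v})$.

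The Gibbs variational inequality gives
$$\sum_iw_iN_i\le\sum_iw_i\log(bw_i)+\log\Big(\frac1b\sum_ie^{N_i}\Big).$$
By Jensen's inequality, $\mathbb E\sum_iw_iN_i\le L+1+2bh^{d_v}$. Combining this with (5)–(7),
$$R_1(w)\gtrsim g^\alpha\min\{h,g\}^\beta.$$

**Step 3: two choices of scale.** The choice $h=g=1/\lceil Cb^{1/d}\rceil$ satisfies (5) for a large constant $C$, and gives $b^{-(\alpha+\beta)/d}$. The choice
$$h=1/\lceil(b/L)^{1/d_v}\rceil,\qquad g=1/\lceil(2^{d+7}L)^{1/d_s}\rceil$$
also satisfies (5). It has $h\le g$, and gives $(L/b)^{\kappa_v}L^{-\kappa_s}$. ∎

### A.3 Proof of Lemma 1

By treating positive and negative parts separately, it suffices to take $g\ge0$ and obtain $|\Theta|\le\eta/2$. Put
$$\theta=\int(g/N)\,d\hat P,\qquad x=\int(g/N)\,d(P-\hat P).$$
Then $\theta\le\min\{1,C_0/N\}$ and $|x|\le C_0\delta'/N$.

For $0<t\le\pi/M$, consider the complex nodes $\zeta_l=e^{\mathrm ilt}-1$, $0\le l\le M$. They have modulus at most $Mt$ and mutual distances at least $2t/\pi$. Let $c_l$ be the derivative at zero of the $l$-th Lagrange basis polynomial. Then, for a constant $C_M$,
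$$\sum_l|c_l|\le C_M/t,\qquad\sum_lc_l\zeta_l^{\,j}=\mathbf 1\{j=1\}\quad(0\le j\le M).$$
Choose $t=4C_MN/(k\eta)$, which is at most $\pi/M$ when $C_1$ is large. With $y_i=g(Z_i)/N-\theta$, define
$$F_l=\prod_{i=1}^k(1+\zeta_ly_i),\qquad\Theta=-\frac Nk\operatorname{Re}\sum_lc_lF_l.$$

**Boundedness.** Since $2\operatorname{Re}\zeta_l=-|\zeta_l|^2$ and $y_i\in[-\theta,1]$,
$$|1+\zeta_ly_i|^2=1+|\zeta_l|^2(y_i^2-y_i)\le1+2\theta M^2t^2.$$
Also $k\theta t^2\le16C_M^2C_0/C_1$. For large $C_1$ we get $|F_l|\le2$, and so $|\Theta|\le2C_MN/(kt)=\eta/2$.

**Bias.** We have $\mathbb EF_l=(1+\zeta_lx)^k$, and $k|\zeta_lx|\le4MC_MC_0\delta'/\eta\le1$ for large $C_1$. In the binomial expansion, the terms of degree at most $M$ contribute exactly $kx$ to $\sum_lc_l\mathbb EF_l$. The remaining terms of $\mathbb EF_l$ have total modulus at most $(k|\zeta_lx|)^{M+1}$. Hence
$$|\mathbb E\Theta+Nx|\le\tfrac\eta4\,(4MC_MC_0\delta'/\eta)^{M+1}.$$
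Since $-Nx=\int g\,d(\hat P-P)$, the lemma follows. ∎

### A.4 Proof of Theorem 2

We use the following standard wavelet facts [25, §4.3; 26, §2.8.3]. The kernels satisfy $|\Delta_j(s,s')|\lesssim2^{jd_s}$ and $\int|\Delta_j(s,s')|\,ds'\lesssim1$. For $t\in\{\alpha,\beta\}$, the norm $\|u\|_t=\sup_j2^{jt}\|\Delta_ju\|_\infty$ is equivalent to the $B^t_{\infty,\infty}$ norm, so that
$$\|u\|_\infty\lesssim\|u\|_t\lesssim\|u\|_{C^t},\qquad\|uu'\|_t\lesssim\|u\|_t\|u'\|_t.$$

Call an event *rare* if its probability is at most $\exp(-b^c)$ for a constant $c>0$. Overflow is rare. For the analysis, extend the pool by fictitious independent units, so that the Poisson processes are always defined.

By Bernstein's inequality, $\|\hat p-p\|_\infty\lesssim\delta$ outside a rare event. Until the final paragraph we condition on such a pilot. Then $\|p/\hat p-1\|_\infty\lesssim\delta$ and $\|p/\hat p\|_{C^\beta}\lesssim1$. Write $e_b=\delta^{M/2}$, and note that $e_b/\delta\le b^{-\kappa_v-1}\le r(b,L)$. All bounds below are uniform in $(v,s)$.

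**Step 1: the mean raw weight.** Fix $v$. Let $\chi_j$ and $P_j$ be the analogues of $\hat\chi_j$ and $\hat P_j$ under $p$, so that $|dP_j/d\hat P_j-1|\lesssim\delta$. Put
$$f(s)=\frac p{\hat p}(v,s),\qquad f_j(s)=\int_{I_j(v)}K_j(v,v')\frac p{\hat p}(v',s)\,dv',\qquad\rho_j=1-\frac{\hat\chi_j}{\chi_j}f_j.$$
The kernel $K_j$ is $O(h_j^{-d_v})$ and reproduces polynomials of degree less than $\beta$. Hence
$$\|f_j-f\|_\infty\lesssim h_j^\beta,\qquad\|\rho_j\|_\infty\lesssim\delta,\qquad\|\rho_j\|_{C^\beta}\lesssim1.\tag{8}$$

Define the linear operators
$$Du=u-q\int u,\qquad\mathcal Tu=\sum_{j=0}^J\Delta_jD(\rho_ju).$$
By (8), $\|\mathcal Tu\|_\infty\lesssim J\delta\|u\|_\infty$. The summands lie in distinct wavelet levels, so also $\|\mathcal Tu\|_\beta\le\max_j\|D(\rho_ju)\|_\beta\lesssim\|u\|_\beta$. Set $u_i=\mathcal T^iq$ and $u_*=\sum_{i=0}^Mu_i$. Then
$$\|u_*\|_\beta\lesssim1,\qquad\|u_*-q\|_\infty\lesssim J\delta,\qquad\|u_{M+1}\|_\infty\lesssim e_b.\tag{9}$$

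For $|u|\le B$, the function (4) is $O(2^{jd_s})$ and has $L^1(\hat P_j)$ norm $O(1)$. Direct integration gives
$$\int g_{j,s,u}\,d(\hat P_j-P_j)=\Delta_jD(\rho_ju)(s).$$
Fix $C_2\ge1$ so large that $k_j$ meets the requirement of Lemma 1. All $\hat u_i$ are then bounded by $B$, by induction.

Given that $v$ is retained, the samples $(i,j)$ are independent, and each is i.i.d. from its $P_j$. Since $\eta_j\gtrsim(\log b)^{-2}$, Lemma 1 shows that the conditional mean of $\hat u_i$ given the earlier stages is $\mathcal T\hat u_{i-1}+O(e_b)$. By linearity and induction, the mean of $\hat u_i$ given retention is $u_i+O(e_b)$. With $\pi(v)$ the probability of retention, we obtain
$$p(v,s)\,\mathbb EW(v,s)=\pi(v)\,[f(s)u_*(s)+O(e_b)].\tag{10}$$

**Step 2: the imbalance of $fu_*$.** The range of $\Delta_0$ contains the constants, so $\int\mathcal Tu=0$ for every $u$. Thus $\int u_*=1$ and
$$Du_*=u_*-q=\mathcal Tu_*-u_{M+1}.$$
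For $j\le J$, it follows that
$$\frac{\hat\chi_j}{\chi_j}\Delta_jD(f_ju_*)=\Delta_jDu_*-\Delta_j\mathcal Tu_*=-\Delta_ju_{M+1}.$$
By (8) and (9), $\|\Delta_jD(fu_*)\|_\infty$ is therefore $O(h_j^\beta+e_b)$ for $j\le J$. It is $O(2^{-j\beta})$ for $j>J$, because $\|D(fu_*)\|_\beta\lesssim1$.

By (2), $\int(m(v,\cdot)-\mu(v))fu_*=\int m(v,\cdot)D(fu_*)$. Expanding in wavelets gives
$$\Big|\int\big(m(v,\cdot)-\mu(v)\big)fu_*\Big|\lesssim\sum_{j=0}^J2^{-j\alpha}h_j^\beta+2^{-J(\alpha+\beta)}+e_b.\tag{11}$$
The last two terms are $O(r(b,L))$. By (3),
$$2^{-j\alpha}h_j^\beta\lesssim b^{-\kappa_v}\,\omega_j^{3\kappa_v}\,2^{jd_s\kappa_v-\alpha\max\{j,j_0\}}.$$
There are three cases.

- If $\kappa_v>\kappa_s$, the last factor grows geometrically and $\omega_j\le(1+J-j)^2$. The sum is $O(b^{-\kappa_v}2^{Jd_s(\kappa_v-\kappa_s)})=O(b^{-(\alpha+\beta)/d})$.
- If $\kappa_v<\kappa_s$, the last factor decays geometrically on both sides of $j_0$, and $\omega_j\le(1+|j-j_0|)^2$. Since $2^{j_0d_s}\asymp L$, the sum is $O(b^{-\kappa_v}L^{\kappa_v-\kappa_s})$.
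- If $\kappa_v=\kappa_s$, the sum is $O(b^{-\kappa_v}J^{1+6\kappa_v})$.

So (11) is $O(\bar r)$, where $\bar r$ denotes the bound claimed in the theorem.

**Step 3: the retention probability.** By (3), a level-$j$ helper count is Poisson with mean at least $2k_j\vartheta_j$, where $\vartheta_j=2^{-(\alpha/\kappa_v)(j_0-j)_+}$.

For $j\ge j_0$, it reaches $k_j$ with probability at least $1-e^{-k_j/4}$, and $k_j\ge2^j$. For $j<j_0$, it does so with probability at least
$$\Pr\{\mathrm{Poisson}(k_j\vartheta_j)=k_j\}\ge(\vartheta_j/e)^{k_j}.$$
By independence,
$$-\log\pi(v)\lesssim1+\sum_{j<j_0}2^{jd_s}(1+j_0-j)^5\lesssim2^{j_0d_s}.$$
Let $C_3$ be the resulting constant, which does not depend on $c_0$, and set $c_0=\iota/C_3$. Then
$$\pi(v)\ge\pi_0\ge\min\{e^{-C_3},e^{-\iota L}\}\ge\delta.$$

**Step 4: concentration of the totals.** Let $\tau=\mathbb ET_0$, so that $2t_0\le\tau\le2B^2n$. Partition $[0,1]^{d_v}$ into dyadic blocks of side $\bar h=\max_jh_j$. By (3), $\bar h^{d_v}\lesssim b^{-1/d}(\log b)^6$.

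On each block, $W_\ell$ depends only on the labelled helpers in that block. So $\int W_\ell\,p$ is a sum of $\bar h^{-d_v}$ independent terms, each of size $O(\bar h^{d_v})$. Since $\delta\tau/n\gtrsim\delta^2$, Hoeffding's inequality gives
$$\Pr\Big\{\Big|n\int W_\ell\,p-\tau\Big|>\frac{\delta\tau}8\Big\}\le2\exp(-c\,\delta^4\bar h^{-d_v}).$$
Given the helpers, Bernstein's inequality for Poisson sums bounds the probability of $|T_\ell-n\int W_\ell\,p|>\delta\tau/8$ by $2\exp(-cn\delta^4)$. Both events are rare because $\delta^4\ge b^{-1/(2d)}$.

Thus, outside a rare event, $|T_\ell-\tau|\le\delta\tau/4$ for all $\ell$, and $\mathcal G^c$ is rare. It remains rare if one candidate is added at any location, since this changes one total by at most $2B^2=o(\delta\tau)$ and the count by one.

On $\mathcal G$ we have $0\le1-T_\ell/T_*\le2\delta$, and telescoping gives
$$\Sigma=1-\prod_{\ell=1}^M(1-T_\ell/T_*)\in[1-(2\delta)^M,\,1].\tag{12}$$
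Every weight is therefore $O(1/(b\pi_0))=O(e^{\iota L}/b)$, both on and off $\mathcal G$. This is at most $e^L/b$ once $L\ge L_0$.

**Step 5: the reweighted law.** Mecke's formula [27, Theorem 4.1] states that a Poisson process $\Pi$ of intensity $np$ satisfies
$$\mathbb E\sum_{z\in\Pi}F(z,\Pi)=n\int\mathbb EF(z,\Pi\cup\{z\})\,p(z)\,dz$$
for $F\ge0$. The reserve is independent of $\mathcal G$. Given the pilot, the density of $Z$ under the mean weighted law is therefore
$$\tilde p(z)=p(z)\Big[\Pr(\mathcal G^c)+n\sum_{\ell=1}^M\mathbb E\big(\lambda_\ell W_\ell(z)\,\mathbf 1_{\mathcal G}/\Sigma\big)\Big].$$
In term $\ell$, the quantities $\mathcal G$ and $\Sigma$ are computed with $z$ added to the candidates of copy $\ell$. This addition changes neither $\lambda_\ell$ nor $W_\ell$.

We have $n\lambda_\ell\lesssim1/\delta$. By Step 4 and (12), replacing $\mathbf 1_{\mathcal G}/\Sigma$ by one changes $\tilde p$ by $O(e_b)$. Moreover, $\lambda_\ell$ is independent of $W_\ell$. Put $\Lambda=n\sum_\ell\mathbb E\lambda_\ell$, so that $\Lambda\ge n\mathbb E\lambda_1\gtrsim1$. Then (10) and $\pi(v)\ge\delta$ give
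$$\tilde p(v,s)=\Lambda\pi(v)\,[f(s)u_*(s)+O(e_b/\delta)].$$
Since $\int fu_*\gtrsim1$, Step 2 yields
$$\Big|\int\big(m(v,s)-\mu(v)\big)\tilde p(v,s)\,ds\Big|\lesssim\bar r\int\tilde p(v,s)\,ds,\qquad\int\tilde p(v,s)\,ds\gtrsim\delta.$$

Finally, pilot units receive no weight, so $\tilde p\le bB$ for every pilot. The excluded pilots are rare and add only $O(e_b)$ to the density of $P^w$. Averaging over the pilot and dividing by the density of $V$ gives $|\mu^w(v)-\mu(v)|\lesssim\bar r$. ∎

### A.5 Proof of Proposition 1

Let $(\gamma',w')$ solve (1) with unit $l$ removed, and take $w^{-l}=w'$. If $\lambda=0$, each experimental unit splits its mass equally among its cheapest batch units. Removing $l$ cannot reduce the share of another unit.

Let $\lambda>0$. All weights are positive, because $w\log w$ has slope $-\infty$ at zero. Moreover, $\gamma_{ij}>0$ only if $i$ minimizes $C_{ij}+\lambda\log w_i$, since otherwise a small transfer within column $j$ lowers the objective. The same holds for $\gamma'$.

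Suppose that $I=\{i\ne l:w_i>w_i'\}$ is nonempty. If $\gamma_{ij}>0$ for some $i\in I$, then for every $k\notin I\cup\{l\}$,
$$C_{ij}+\lambda\log w_i'<C_{ij}+\lambda\log w_i\le C_{kj}+\lambda\log w_k\le C_{kj}+\lambda\log w_k'.$$
So $\gamma'$ sends all of column $j$ to $I$. Summing over these columns gives $\sum_Iw_i'\ge\sum_Iw_i$, a contradiction. ∎

### A.6 Proof of Theorem 3

Put $t_{il}=w_i^{-l}-w_i\ge0$, the weight that unit $l$ takes from unit $i$. Then $\sum_{i\ne l}t_{il}=w_l$, so the $t_{il}$ sum to one. We show that small bias forces these transfers to be shorter than the spacing of the batch allows.

**Step 1: a family of models.** Fix integers $J_v,J_s\ge0$, and let $e_{v,i}$ and $e_{s,i}$ be the coordinate vectors. Use the frequencies
$$k=2^je_{s,i}\quad(0\le j\le J_s,\ i\le d_s),\qquad k=2^je_{v,i}+e_{s,1}\quad(0\le j\le J_v,\ i\le d_v).$$
Each has a nonzero $s$-component $k_s$. With $J_\bullet=J_s$ or $J_v$ respectively, put
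$$a_k=c\,2^{-j\beta}(1+\min\{j,J_\bullet-j\})^{-2},$$
$$p_\theta(z)=1+\sum_ka_k\big(\theta_k\cos(2\pi k\cdot z)+\theta_k'\sin(2\pi k\cdot z)\big).$$
Draw all coefficients independently from a fixed smooth density supported in $[-1,1]$. For small $c$, independent of $J_v$ and $J_s$, Lemma 2 applies to $e=p_\theta-1$.

Define a probability measure on the torus by
$$\nu(\cdot)=\mathbb E\sum_l\sum_{i\ne l}t_{il}\,\mathbf 1\{Z_l-Z_i\bmod1\in\cdot\},$$
where the expectation includes $\theta$. Write $\langle x\rangle$ for the distance from $x$ to the nearest integer.

**Step 2: small bias forces short transfers.** Let $f(z)=\cos(2\pi k\cdot z)$ and $F(\theta)=\mathbb E_\theta\sum_iw_if(Z_i)$. The function $F$ is a polynomial, and $|F|\lesssim|k_s|^\alpha R_1(w)$ by Lemma 2. Differentiating the likelihood gives
$$\partial_{\theta_k}F=a_k\,\mathbb E_\theta\sum_l\frac{f(Z_l)}{p_\theta(Z_l)}\sum_iw_if(Z_i).$$
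The variable $f(Z_l)/p_\theta(Z_l)$ has mean zero and is independent of $\sum_{i\ne l}w_i^{-l}f(Z_i)$. Subtracting the latter from the inner sum yields
$$\partial_{\theta_k}F=a_k\,\mathbb E_\theta\sum_l\sum_{i\ne l}t_{il}\,\frac{f(Z_l)\,\big(f(Z_l)-f(Z_i)\big)}{p_\theta(Z_l)}.$$
Integration by parts against the density of $\theta_k$ shows that the average of the left side is $O(|k_s|^\alpha R_1(w))$.

Add the same identity for the sine and $\theta_k'$. The numerators sum to $1-\cos(2\pi k\cdot(Z_l-Z_i))$. Since $p_\theta\le2$ and $1-\cos2\pi x\ge8\langle x\rangle^2$, we obtain
$$\int\langle k\cdot\xi\rangle^2\,d\nu(\xi)\lesssim|k_s|^\alpha R_1(w)/a_k.\tag{13}$$

If $\langle x\rangle>2^{-J}$, then $\langle2^jx\rangle\ge1/4$ for some $0\le j\le J$. Hence
$$\mathbf 1\{\langle x\rangle>2^{-J}\}\le\min\Big\{4^J\langle x\rangle^2,\ 16\sum_{j=0}^J\langle2^jx\rangle^2\Big\}.$$
Apply this to each coordinate of $\xi$ and use (13). For the $v$-coordinates, also use
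$$\langle2^j\xi_{v,i}\rangle\le\langle2^j\xi_{v,i}+\xi_{s,1}\rangle+\langle\xi_{s,1}\rangle.$$
Put $\beta_v=\min\{\beta,2\}$ and $\beta_s=\min\{\alpha+\beta,2\}$. Let $\mathcal B$ be the box on which all $\langle\xi_{v,i}\rangle\le2^{-J_v}$ and all $\langle\xi_{s,i}\rangle\le2^{-J_s}$. Since $\sum_{j\le J}2^{jt}(1+J-j)^2\lesssim2^{Jt}$ for fixed $t>0$, we get
$$\nu(\mathcal B^c)\lesssim R_1(w)\,(2^{J_v\beta_v}+2^{J_s\beta_s}).\tag{14}$$

**Step 3: transfers cannot all be short.** We have $t_{il}\le w_i^{-l}$. Given $\theta$, the unit $Z_l$ is independent of $(w_i^{-l},Z_i)_{i\ne l}$ and has density at most 2. Therefore
$$\nu(\mathcal B)\le2b\,|\mathcal B|\le2^{d+1}\,b\,2^{-J_vd_v-J_sd_s}.$$
Let $t=(2^{d+2}b)^{\kappa_{\rm OT}}$, $J_v=\lceil(\log_2t)/\beta_v\rceil$ and $J_s=\lceil(\log_2t)/\beta_s\rceil$. Then $\nu(\mathcal B)\le1/2$, and (14) gives $R_1(w)\gtrsim1/t\gtrsim b^{-\kappa_{\rm OT}}$.

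Finally, $1/\kappa_{\rm OT}\ge d_v/\beta+d_s/(\alpha+\beta)$, which strictly exceeds both $d_v/\beta$ and $d/(\alpha+\beta)$. Also $1/\kappa_{\rm OT}\ge d/2$. ∎

### A.7 Proof of Proposition 2

Partition $[0,1]^d$ into cells with side $h$ in $v$ and side $g$ in $s$, where $h^\beta\asymp g^{\alpha+\beta}\asymp(\log b/b)^{\kappa_{\rm OT}}$. Choose the constants so that $bh^{d_v}g^{d_s}$ is a large multiple of $\log b$. Then $b-1$ units leave some cell empty with probability $O(b^{-2})$.

Let the cost be zero within a cell and one otherwise. Let $P$ and $Q$ be the laws of the observational and experimental units. For $z$ in a cell $I$, the density of $P^w$ is
$$b\,p(z)\,Q(I)\,\mathbb E\frac1{1+\mathrm{Bin}(b-1,P(I))}+O(b^{-2})=p(z)\frac{Q(I)}{P(I)}+O(b^{-2}).$$

Fix $v$, and let bars denote averages over the $s$-cell. Then $Q(I)/P(I)=\bar q/\bar p+O(h^\beta)$. The density is thus $q+e+O(h^\beta)$, where $e=p\bar q/\bar p-q$. The function $e$ is $O(g^\beta)$ and integrates to zero on each $s$-cell, so $\int me\,ds=O(g^{\alpha+\beta})$. Hence $|\mu^w(v)-\mu(v)|\lesssim h^\beta+g^{\alpha+\beta}$. ∎
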